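# A Short Convergence Proof for Robust Nash Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Nash Alignment trains a policy against an opponent and a preference kernel chosen from a Bernoulli-KL ball. The main theorem of Ahmed et al. bounds the duality gap of a four-player optimistic method and deduces a guarantee for the robust objective. We give a short, self-contained proof under the same assumptions and with the same step size. Rescaling the kernel toward the nominal one shows that the gap at any point certifies the robust value, without strong duality or a minimax theorem. One Hessian estimate and one telescoping sum then bound the gap.

The original statement needs a correction: its average includes the initial point, and we exhibit an instance where its gap inequality fails. We prove the theorem with its original constants for the average shifted by one index. For the original average we prove it with an explicit start-up term, which vanishes at a natural initialization and whenever the truncation level is small enough. All claimed rates hold for both averages.

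## 1 Introduction

Nash learning from human feedback [6] casts alignment as a regularized zero-sum game whose payoffs are pairwise preference probabilities. These probabilities are estimated from data, so a policy tuned to one estimate may do poorly under a nearby one. Ahmed et al. [1] therefore let the adversary choose the preference kernel within a divergence budget. They attach a multiplier to the budget and run optimistic mirror descent-ascent on the resulting four-player game. Their main result [1, Theorem 3] is a gap bound of order $L_\delta/T$, where $\delta$ is a truncation level, together with a bound on the robust suboptimality of the averaged policy.

Their proof compares three optimal values, using Lagrangian strong duality, a bound on optimal multipliers and Sion's theorem. It also combines four regret inequalities with four gradient-variation estimates. We show that neither construction is needed, and make three contributions.

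**A direct certificate.** If a kernel overspends its budget, we shrink it toward the nominal kernel until it is feasible. The largest allowed multiplier pays for this move. This turns the gap at any point into a robust guarantee (Theorem 1).

**One estimate for all four players.** Every block of the Hessian of the payoff has norm at most $L_\delta$. With four blocks, the game operator is $4L_\delta$-Lipschitz. The step size $1/(8L_\delta)$ is then exactly what a standard telescoping argument requires (Theorem 2).

**A corrected statement.** That argument controls $z_2,\dots,z_{T+1}$, whereas [1] averages $z_1,\dots,z_T$. The difference makes the gap inequality of [1] false in general (Proposition 1). We treat both averages.

**Related work.** The model, the algorithm and the constant $L_\delta$ are from [1], as are three observations that we reprove: the clipping estimate, the floor on the Gibbs response, and convexity under $\tau\gamma_{\min}\ge1/4$. The telescoping potential is due to Malitsky and Tam [5, Lemma 2.4]. Bregman versions appear in Kotsalis, Lan and Li [4, Proposition 2.2 and Theorem 2.6], who average from the second iterate, and in Jiang and Mokhtari [3]. Moving toward a strictly feasible point is the classical device behind Robinson's error bound [7]; see also Bertsekas [2]. Our contribution is to reduce the theorem to these elementary ideas and to account for the initial point. No result of these papers is used without proof.

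## 2 Preliminaries

**Notation.** There are $m\ge2$ responses, and $d=\binom m2$. The reference policy $r\in\Delta_m$ has smallest entry $r_{\min}>0$. A vector $p=(p_{ij})_{i<j}\in[0,1]^d$ defines a matrix $P_p$ with entries $p_{ij}$ above the diagonal and $P_p+P_p^\top=\mathbf 1\mathbf 1^\top$. In particular, $\pi^\top P_p\pi=1/2$ for every policy $\pi$. For $a,b\in\mathbb R^m$,

$$
|a^\top P_p b|\le\|a\|_1\|b\|_1,\qquad |a^\top(P_p-P_q)b|\le\|a\|_1\|b\|_1\|p-q\|_\infty. \tag{1}
$$

We write $\mathrm{KL}^{\rm B}(p\|q)$ for the sum of the $d$ coordinatewise Bernoulli divergences. Given a nominal kernel $p^\star$, put $B(p)=\mathrm{KL}^{\rm B}(p\|p^\star)$.

**Robust game.** Fix $\tau,\rho>0$ and $\epsilon\in(0,1]$, and let $\Pi_\epsilon=\{\pi\in\Delta_m:\pi\ge\epsilon r\}$. Define

$$
J(\pi,\nu;p)=\pi^\top P_p\nu-\tau\,\mathrm{KL}(\pi\|r)+\tau\,\mathrm{KL}(\nu\|r),
$$

$$
g_H(\pi)=\min_{\nu\in\Delta_m,\ B(p)\le\rho}J(\pi,\nu;p),\qquad V=\max_{\pi\in\Pi_\epsilon}g_H(\pi).
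$$

We fix a policy $\pi^\star$ attaining $V$.

**Gibbs response.** Given $\pi$ and $p$, let $b=P_p^\top\pi\in[0,1]^m$, and let $\nu$ be the policy with $\nu_j\propto r_je^{-b_j/\tau}$. Up to a constant, $J(\pi,\cdot\,;p)$ equals $\tau\,\mathrm{KL}(\cdot\|\nu)$, so $\nu$ is its unique minimizer. The normalizing constant is at most $e^{-\min b/\tau}$. Hence, for $0<\beta\le e^{-1/\tau}$,

$$
\nu_j\ \ge\ \beta^{\,b_j-\min b}\,r_j\ \ge\ \beta r_j. \tag{2}
$$

## 3 Four-Player Proxy Game

Let $\mathcal N_\beta=\{\nu\in\Delta_m:\nu\ge\beta r\}$, $Q_\delta=[\delta,1-\delta]^d$ with $0<\delta<1/2$, and $\Gamma=[\gamma_{\min},\gamma_{\max}]$. The maximizer chooses $x=(\pi,\gamma)\in X=\Pi_\epsilon\times\Gamma$, and the minimizer chooses $y=(\nu,p)\in Y=\mathcal N_\beta\times Q_\delta$. For $z=(x,y)\in Z=X\times Y$, the payoff and the duality gap are

$$
F(z)=J(\pi,\nu;p)+\gamma\,(B(p)-\rho),\qquad \operatorname{Gap}(z)=\max_XF(\cdot,y)-\min_YF(x,\cdot).
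$$

Our standing hypothesis is Assumption 2 of [1].

**Assumption 1.** (1) $p^\star\in(\delta,1-\delta)^d$; (2) $0<\beta\le e^{-1/\tau}$; (3) $\gamma_{\max}\ge1/\rho$; (4) $\tau\gamma_{\min}\ge1/4$.

**Definition 1.** A pair $(\pi,\nu)$ is *exact* if $\gamma\mapsto\min_{q\in Q_\delta}F(\pi,\gamma,\nu,q)$ attains its maximum over $[0,\infty)$ at a point of $\Gamma$.

**Theorem 1 (The gap certifies the robust value).** *Under Assumption 1, every $z=(\pi,\gamma,\nu,p)\in Z$ satisfies*

$$
V-g_H(\pi)\le\operatorname{Gap}(z)+\rho\gamma_{\min}+\delta .
$$

*If $(\pi^\star,\nu)$ is exact, the term $\rho\gamma_{\min}$ can be omitted.*

The proof is in Appendix A.1. It does not involve the algorithm.

**Remark 1.** Assumption 3 of [1] asks that every pair in $\Pi_\epsilon\times\mathcal N_\beta$ be exact. This never holds: at $(r,r)$ the function in Definition 1 is $1/2-\rho\gamma$, whose only maximizer is $0\notin\Gamma$. We require exactness at one pair only, which also covers the claim made in [1].

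## 4 Algorithm and Convergence Analysis

Let $G=(-\nabla_xF,\nabla_yF)$, and define the Bregman divergence

$$
D(z,z')=\mathrm{KL}(\pi\|\pi')+\tfrac12(\gamma-\gamma')^2+\mathrm{KL}(\nu\|\nu')+\mathrm{KL}^{\rm B}(p\|p').
$$

Starting from any $z_0=z_1\in Z$, the four updates of [1, Algorithm 1] are the blocks of

$$
z_{t+1}=\operatorname*{arg\,min}_{z\in Z}\Big\{\eta\,\langle 2G(z_t)-G(z_{t-1}),z\rangle+D(z,z_t)\Big\},\qquad t=1,\dots,T. \tag{3}
$$

The same run produces both averages

$$
\tilde z_T=\frac1T\sum_{t=2}^{T+1}z_t,\qquad \bar z_T=\frac1T\sum_{t=1}^{T}z_t ,
$$

and [1] returns $\bar z_T$. The constants of [1] are

$$
L_\delta=\max\Big\{1,\ \frac{\tau}{\epsilon r_{\min}},\ \frac{\tau}{\beta r_{\min}},\ \frac{\gamma_{\max}}{\delta(1-\delta)},\ \sqrt d,\ 2\sqrt d\log\frac{1-\delta}{\delta}\Big\}
$$

and $\mathcal D=\max_{u\in Z}D(u,z_1)$, which is written there as $D_X^{\rm diam}+D_Y^{\rm diam}$. For the original average we also need the start-up term

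$$
R=\max\{0,\ \operatorname{Gap}(z_1)-8L_\delta\kappa\},\qquad\text{where }\ \kappa=\tfrac12r_{\min}\sqrt\beta\,(1-\sqrt\beta)^2 .
$$

**Theorem 2 (Convergence and robust guarantee).** *Let Assumption 1 hold, let $\eta=1/(8L_\delta)$, and let $T\ge1$.*

*(a) The shifted average satisfies*

$$
\operatorname{Gap}(\tilde z_T)\le\frac{8L_\delta\mathcal D}{T},\qquad V-g_H(\tilde\pi_T)\le\frac{8L_\delta\mathcal D}{T}+\rho\gamma_{\min}+\delta .
$$

*(b) The original average satisfies*

$$
\operatorname{Gap}(\bar z_T)\le\frac{8L_\delta\mathcal D+R}{T},\qquad V-g_H(\bar\pi_T)\le\frac{8L_\delta\mathcal D+R}{T}+\rho\gamma_{\min}+\delta .
$$

*(c) We have $R=0$ if $z_1=(r,\gamma_{\min},r,p^\star)$. For any fixed $z_1$, with the other parameters fixed, we also have $R=0$ for all sufficiently small $\delta$.*

*(d) With $\delta=\Theta(T^{-1/2})$ and everything else fixed, both averaged policies are $O(T^{-1/2}+\rho\gamma_{\min})$-optimal.*

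*In (a), (b) and (d), the term $\rho\gamma_{\min}$ can be omitted if $(\pi^\star,\nu)$ is exact, where $\nu$ is the corresponding averaged follower.*

The proof is in Appendix A.2. Part (a) has the hypotheses and constants of [1, Theorem 3]. Part (b) with $R=0$ is the pair of inequalities stated there. The next result shows that they cannot both hold in general.

**Proposition 1 (The correction is necessary).** *There is an instance satisfying Assumption 1, with $m=2$ and $\rho=0.1$, in which $\operatorname{Gap}(\bar z_T)>8L_\delta\mathcal D/T$ for all large $T$. Moreover, no absolute constant in place of $8$ makes $\operatorname{Gap}(\bar z_T)\le 8L_\delta\mathcal D/T$ valid for all instances.*

The counterexamples, given in Appendix A.3, concern the gap inequality. When $R>0$, we do not determine whether $R$ can be removed from the policy bound in (b).

## 5 Conclusion

The guarantee for Robust Nash Alignment follows from a rescaling of the kernel, a Hessian bound and a telescoping sum. Returning the average of $z_2,\dots,z_{T+1}$ costs no additional computation and gives the constants of [1] from every starting point. The original average has the same rates.

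# Appendix

## A Main Results

### A.1 Proof of Theorem 1

Write $z=(x,y)$. The theorem follows by adding the inequality of Step 1 to that of Step 2, or to that of Step 3 in the exact case.

**Step 1: $\min_YF(x,\cdot)\le g_H(\pi)+\delta$.** Let $(\nu^0,p^0)$ attain $g_H(\pi)$, and clip $p^0$ coordinatewise to $q\in Q_\delta$. Each coordinate moves by at most $\delta$, toward the corresponding coordinate of $p^\star$ and not past it. Hence $B(q)\le B(p^0)\le\rho$. The Gibbs response $\nu'$ to $(\pi,q)$ lies in $\mathcal N_\beta$ by (2). Using (1) in the last step,

$$
F(x,\nu',q)\le J(\pi,\nu';q)\le J(\pi,\nu^0;q)\le g_H(\pi)+\delta .
$$

**Step 2: $V\le\max_XF(\cdot,y)+\rho\gamma_{\min}$.** If $B(p)\le\rho$, then $p$ is feasible, and

$$
V\le J(\pi^\star,\nu;p)\le F(\pi^\star,\gamma_{\min},y)+\rho\gamma_{\min}.
$$

Otherwise, put $s=\rho/B(p)<1$ and $q=sp+(1-s)p^\star$. Convexity gives $B(q)\le sB(p)=\rho$. Also,

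$$
\|q-p\|_\infty\le1-s\le\frac{B(p)-\rho}{\rho}\le\gamma_{\max}(B(p)-\rho).
$$

By (1), $V\le J(\pi^\star,\nu;q)\le F(\pi^\star,\gamma_{\max},y)$.

**Step 3: $V\le\max_XF(\cdot,y)$ if $(\pi^\star,\nu)$ is exact.** Let $\lambda^\star\in\Gamma$ maximize $\varphi(\lambda)=\min_{q\in Q_\delta}F(\pi^\star,\lambda,\nu,q)$ over $\lambda\ge0$. For $\lambda>0$, the minimizer $q_\lambda$ is unique by strict convexity, and hence continuous in $\lambda$ by compactness. Testing $q_\lambda$ in the definition of $\varphi(\lambda^\star)$ gives

$$
0\ge\varphi(\lambda)-\varphi(\lambda^\star)\ge(\lambda-\lambda^\star)(B(q_\lambda)-\rho).
$$

Letting $\lambda\to\lambda^\star$ from both sides shows that $B(q_{\lambda^\star})=\rho$. Therefore

$$
V\le J(\pi^\star,\nu;q_{\lambda^\star})=\varphi(\lambda^\star)\le F(\pi^\star,\lambda^\star,y).\qquad\blacksquare
$$

### A.2 Proof of Theorem 2

We use the norm $\|z\|^2=\|\pi\|_1^2+\gamma^2+\|\nu\|_1^2+\|p\|_2^2$ and the two lemmas proved in Appendix C. By Theorem 1, the policy bounds and the exactness clause follow from the gap bounds.

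**Step 1: telescoping.** Fix $u\in Z$. Put $w_t=G(z_t)-G(z_{t-1})$, $s_t=\|z_t-z_{t-1}\|$, and

$$
\Phi_t=D(u,z_t)-\eta\langle w_t,z_t-u\rangle+\tfrac14s_t^2 .
$$

Lemma 1(iii) gives $\eta|\langle w_t,h\rangle|\le\frac12s_t\|h\|$ for all $h$. Together with Lemma 1(i), this yields

$$
\Phi_t\ge\tfrac12\|z_t-u\|^2-\tfrac12s_t\|z_t-u\|+\tfrac14s_t^2\ge0 .
$$

The first-order optimality condition for (3), written with the three-point identity for $D$, is

$$
\eta\langle G(z_t)+w_t,\,z_{t+1}-u\rangle\le D(u,z_t)-D(u,z_{t+1})-D(z_{t+1},z_t).
$$

Substitute $G(z_t)=G(z_{t+1})-w_{t+1}$ and use $D(z_{t+1},z_t)\ge\frac12s_{t+1}^2$. Then

$$
\begin{aligned}
\eta\langle G(z_{t+1}),z_{t+1}-u\rangle
&\le\Phi_t-\Phi_{t+1}-\tfrac14s_t^2-\tfrac14s_{t+1}^2-\eta\langle w_t,z_{t+1}-z_t\rangle\\
&\le\Phi_t-\Phi_{t+1}-\tfrac14(s_t-s_{t+1})^2\ \le\ \Phi_t-\Phi_{t+1}.
\end{aligned}
$$

For $z=(x,y)$ and $u=(x',y')$, let $H(z,u)=F(x',y)-F(x,y')$, so that $\operatorname{Gap}(z)=\max_{u\in Z}H(z,u)$. By Lemma 1(ii), $H(\cdot,u)$ is convex and $H(z,u)\le\langle G(z),z-u\rangle$. Since $\Phi_1=D(u,z_1)$, summation gives

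$$
\sum_{t=2}^{n}H(z_t,u)\le8L_\delta\,D(u,z_1)\qquad(1\le n\le T+1). \tag{4}
$$

**Step 2: parts (a) and (b).** Take $n=T+1$ in (4), apply Jensen's inequality, and maximize over $u$. This proves (a).

For (b), let $u$ attain $\operatorname{Gap}(\bar z_T)$, and take $n=T$. Jensen's inequality gives

$$
T\operatorname{Gap}(\bar z_T)\le H(z_1,u)+8L_\delta D(u,z_1)\le\operatorname{Gap}(z_1)+8L_\delta(\mathcal D-\kappa).
$$

The last step uses Lemma 2, which applies because the $Y$-component of $u$ minimizes $F(\bar x_T,\cdot)$.

**Step 3: parts (c) and (d).** The functions $F$ and $D(\cdot,z_1)$ are continuous on the compact set $X\times\mathcal N_\beta\times[0,1]^d$. So $\operatorname{Gap}(z_1)$ and $\mathcal D$ stay bounded as $\delta\to0$, while $\kappa>0$ is fixed and $L_\delta=\Theta(1/\delta)$. This proves (d) and the second claim of (c).

Now let $z_1=(r,\gamma_{\min},r,p^\star)$. With $s=\|\pi-r\|_1$, inequality (1) and Lemma 1(i) give

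$$
J(\pi,r;p)\le\tfrac12+s-\tfrac\tau2s^2\le\tfrac12+\tfrac1{2\tau}.
$$

In the same way, $J(r,\nu;p)\ge\frac12-\frac1{2\tau}$. The multiplier term is at most $-\rho\gamma_{\min}$ in $F(\cdot,y_1)$ and at least $-\rho\gamma_{\min}$ in $F(x_1,\cdot)$. Thus $\operatorname{Gap}(z_1)\le1/\tau$. On the other hand, $\sinh v\ge v$ for $v\ge0$ gives

$$
8L_\delta\kappa\ge\frac{8\tau\kappa}{\beta r_{\min}}=4\tau\big(\beta^{-1/4}-\beta^{1/4}\big)^2\ge\tau\log^2(1/\beta)\ge\frac1\tau .
$$

Hence $R=0$. $\blacksquare$

### A.3 Proof of Proposition 1

Replacing $\gamma$ by $\gamma_{\min}$ shows that every $z\in Z$ satisfies

$$
\operatorname{Gap}(z)\ge(\gamma-\gamma_{\min})(\rho-B(p)). \tag{5}
$$

Take $m=2$, $r=(\frac12,\frac12)$, $p^\star=\frac12$, and

$$
\rho=0.1,\quad\tau=100,\quad\epsilon=\beta=0.99,\quad\delta=0.49,\quad\Gamma=[1,101],\quad z_1=(r,101,r,p^\star).
$$

Assumption 1 holds, and $L_\delta=101/0.2499<405$. The divergence of $(\frac12+s,\frac12-s)$ from $r$ is at most $4s^2$. Here $|s|\le0.005$ for the two policies and $|s|\le0.01$ for the kernel. So $\mathcal D\le100^2/2+6\cdot10^{-4}$, and

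$$
8L_\delta\mathcal D<\frac{100^2}{2\eta}+2 .
$$

At $(r,\gamma,r,p^\star)$, the two policy gradients are constant vectors and the kernel gradient is zero. Only the multiplier moves, with $\gamma_t-1=\max\{0,100-(t-1)\eta\rho\}$. The trapezoid rule overestimates the integral of a convex function. Hence, for $T\ge1+100/(\eta\rho)$, inequality (5) gives

$$
T\operatorname{Gap}(\bar z_T)\ge\rho\sum_{k\ge0}\max\{0,100-k\eta\rho\}\ge\rho\Big(\frac{100^2}{2\eta\rho}+50\Big)=\frac{100^2}{2\eta}+5 .
$$

For the second claim, take any instance with $\gamma_1>\gamma_{\min}$ and increase $\rho$. This preserves Assumption 1 and changes neither $L_\delta$ nor $\mathcal D$. For $\rho\ge\max B$, inequality (5) gives $T\operatorname{Gap}(\bar z_T)\ge(\gamma_1-\gamma_{\min})(\rho-\max B)$, which is unbounded in $\rho$. $\blacksquare$

## B Comparison with the Original Proof

In [1], the robust guarantee passes through the value comparisons of Theorems 1 and 2 and the multiplier bound of Lemma 1. Appendix A.1 replaces this chain by testing the gap at explicit points. The truncated value and the proxy value never appear.

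The gap bound in [1] rests on Lemmas 2–6 there. Our Lemma 1 and the derivation of (4) replace them. Among those, Lemma 5 is stated without proof and is the source of the error. For $T=1$ and $g_0=g_1$, it implies $\langle g_1,z_1-u\rangle\le D(u,z_1)/\eta$, which fails for large $g_1$.

Theorem 2(a) uses only Theorem 1, Lemma 1 and (4). Omitting our Lemma 2 would still give (b) with $\operatorname{Gap}(z_1)$ in place of $R$, and hence all the rates. That lemma serves only to recover the constant $8$ for the original average.

## C Auxiliary Lemmas

Both lemmas are stated under Assumption 1.

**Lemma 1 (Hessian bounds).** *For $z,z'\in Z$ and every direction $h$:*

*(i) $D(z,z')\ge\frac12\|z-z'\|^2$;*

*(ii) $F$ is concave in $x$ and convex in $y$;*

*(iii) $|\langle G(z)-G(z'),h\rangle|\le4L_\delta\|z-z'\|\,\|h\|$.*

*Proof.* The Hessians of the entropy terms satisfy

$$
\sum_j\frac{a_j^2}{\nu_j}\ge\|a\|_1^2,\qquad\sum_e\frac{c_e^2}{p_e(1-p_e)}\ge4\|c\|_2^2 ,
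$$

the first by Cauchy–Schwarz. Taylor's formula then gives (i), which is Pinsker's inequality.

For (ii), $F(\cdot,y)$ is a concave function of $\pi$ plus an affine function of $\gamma$. By the last display and (1), the second derivative of $F(x,\cdot)$ in a direction $(a,c)$ is at least

$$
\tau\|a\|_1^2+4\gamma\|c\|_2^2-2\|a\|_1\|c\|_2\ \ge\ (4\sqrt{\tau\gamma}-2)\|a\|_1\|c\|_2\ \ge\ 0 .
$$

For (iii), view each block of $\nabla^2F$ as a bilinear form in the block norms. Up to symmetry, the nonzero blocks on $Z$ are as follows.

| Block | Form | Norm at most |
|---|---|---|
| $\pi\pi$ | $-\tau\operatorname{diag}(1/\pi_i)$ | $\tau/(\epsilon r_{\min})$ |
| $\nu\nu$ | $\tau\operatorname{diag}(1/\nu_j)$ | $\tau/(\beta r_{\min})$ |
| $pp$ | $\gamma\operatorname{diag}\big(1/(p_e(1-p_e))\big)$ | $\gamma_{\max}/(\delta(1-\delta))$ |
| $\gamma p$ | $\operatorname{logit}p-\operatorname{logit}p^\star$ | $2\sqrt d\log\frac{1-\delta}{\delta}$ |
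| $\pi\nu,\ \pi p,\ \nu p$ | mixed derivatives of $\pi^\top P_p\nu$ | $1$, by (1) |

Every bound is at most $L_\delta$. By Cauchy–Schwarz, the four block norms of $h$ sum to at most $2\|h\|$. Hence $|\nabla^2F[h,h']|\le4L_\delta\|h\|\|h'\|$. Integrate along the segment from $z'$ to $z$. The sign changes in $G$ do not affect the bound. $\blacksquare$

**Lemma 2 (Best responses do not attain the diameter).** *Let $x=(\pi,\gamma)\in X$, and let $(\nu,p)$ minimize $F(x,\cdot)$ on $Y$. Then every $u\in X\times\{(\nu,p)\}$ satisfies $D(u,z_1)\le\mathcal D-\kappa$.*

*Proof.* By (2), $\nu$ is the Gibbs response to $(\pi,p)$. Let $b=P_p^\top\pi$, and let $k$ minimize $b_k$. Since $\pi^\top b=1/2$ and $b_k\ge\pi_k/2$,

$$
\sum_{j\ne k}\pi_j(b_j-b_k)=\tfrac12-b_k\le\tfrac12\sum_{j\ne k}\pi_j .
$$

So some $j\ne k$ has $b_j-b_k\le1/2$. Then (2) gives $\nu_i\ge\sqrt\beta\,r_i$ for both $i\in\{j,k\}$.

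Choose $i\in\{j,k\}$ to minimize $c=\nu_i-\beta r_i$, and note that $c\ge(1-\sqrt\beta)\nu_i$. Moving mass $c$ between $j$ and $k$, in either direction, keeps $\nu$ in $\mathcal N_\beta$. Let $u^+,u^-\in Z$ be the two resulting points.

For $f(v)=v\log v$ and $0\le s<v$, we have $f''(v+s)+f''(v-s)\ge2/v$. Integrating twice gives $\frac12\big(f(v+c)+f(v-c)\big)-f(v)\ge c^2/(2v)$ for $0\le c<v$. The linear terms of $D(\cdot,z_1)$ cancel on averaging, so

$$
\mathcal D-D(u,z_1)\ \ge\ \frac{D(u^+,z_1)+D(u^-,z_1)}2-D(u,z_1)\ \ge\ \frac{c^2}{2\nu_i}\ \ge\ \tfrac12(1-\sqrt\beta)^2\nu_i\ \ge\ \kappa .\qquad\blacksquare
$$
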